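# Mixed membership estimation in weighted networks without tail assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of overlapping communities under the mixed membership distribution-free (MMDF) model of Qing and Wang. The model constrains only the means of the edge weights, but its consistency theorem needs finite variances and a bound on the largest noise entry. We remove both requirements. We give a polynomial-time algorithm that takes only the network and the number of communities as input, and we prove a node-wise error bound that covers every edge distribution with a finite mean. Under finite variance, the bound is free of condition numbers and equals the Gaussian minimax rate, including its dependence on the number of communities and their imbalance. For a fixed number of balanced communities, the same algorithm is minimax optimal over every tail class, including classes with no moment beyond the first. We also show that the original spectral algorithm can be inconsistent under finite variance.

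## 1 Introduction

A node of a network often takes part in several communities. For unweighted networks, the standard description is the mixed membership stochastic blockmodel [2]. Spectral estimators with node-wise guarantees were developed in [3, 4], and minimax lower bounds in [5, 6]. Ke and Wang [6] match their lower bound up to a logarithmic factor for balanced communities, and they also allow degree heterogeneity.

For weighted networks, Qing and Wang [1] introduced MMDF and stated a node-wise error bound for a spectral algorithm called DFSP. Their theorem limits the largest noise entry in terms of the variance. Later node-wise results for real-valued mixed membership data [7, 8] assume sub-Gaussian noise. These conditions exclude weights with heavy power-law tails.

Existing robust methods do not fill this gap. Passing to ranks [9] preserves a non-overlapping block structure, but a nonlinear transformation generally destroys the bilinear form of a mixed membership mean. The closest row-wise result that we know is that of Wang and Fan [10, Remark 2] on matrix completion. It requires a finite variance and a Huber parameter that depends on the noise level. It also carries powers of the condition number, and it does not vanish with the noise.

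Our contributions are as follows.

(1) We propose the block spectral median (BSM) algorithm, which uses no information about the edge distribution.

(2) We bound its largest node-wise error for arbitrary integrable edge weights (Theorem 1). For finite variance and $K=O(\log n)$, this improves the bound of [1] by the factor $\kappa^{1.5}(\Pi'\Pi)\sqrt{n/(K\lambda_K(\Pi'\Pi))}$ and needs no bound on the noise.

(3) We prove a minimax lower bound for every tail class (Theorem 2). It matches the upper bound under finite variance, for all tails when there are boundedly many balanced communities, and under a $p$-th moment over an explicit range of imbalance.

(4) We show that no sharper analysis of DFSP can give these results (Proposition 1).

Several ingredients come from earlier work. Multivariate median-of-means estimators are developed in [11, 12], and for infinite variance in [13]. We use the Gaussian rounding argument of [14] and the VC argument of [15]. Averaging spectral projectors comes from distributed PCA [16], and aligning the parts of a split network appears in [17]. Our vertex hunting adapts the robust loners of [18]. We measure tails by the function of Klass [19]. The main new step is to show that averaged projectors of raw, untruncated blocks find the signal subspace under a first moment alone, whatever its condition number. This allows a median of exactly linear statistics to be taken for every node.

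***Notations.*** We write $[n]=\{1,\dots,n\}$, and $e_k$ is a standard basis vector. For a matrix $M$, $M'$ is the transpose, $\|M\|$ the spectral norm, $\|M\|_{1\to1}$ the largest absolute column sum, and $M(I,J)$ a submatrix. Its $k$-th largest singular value and eigenvalue are $\sigma_k(M)$ and $\lambda_k(M)$, and $\kappa(M)$ is its condition number. We put $x_+=\max(0,x)$ and $\phi(x)=\min(x^2,|x|)$. Unless stated otherwise, $C$ and $c$ are positive absolute constants.

## 2 The Mixed Membership Distribution-Free Model

**Definition 1** (Model [1]). Let $K\ge2$ and $\rho>0$. Let $\Pi\in\mathbb R^{n\times K}$ have rows $\pi_i'$ that are probability vectors, with at least one pure node ($\pi_i=e_k$) for each $k\in[K]$. Let $P\in\mathbb R^{K\times K}$ be symmetric and invertible, with largest absolute entry 1. Under MMDF, the adjacency matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent and integrable, and
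$$\mathbb E A(i,j)=\Omega(i,j),\qquad \Omega=\rho\Pi P\Pi'.$$

The law of $A(i,j)$ may vary from pair to pair. Put $W=A-\Omega$ and
$$\lambda=\lambda_K(\Pi'\Pi),\qquad \mu=\rho\sigma_K(P),\qquad L=K+\log n,\qquad \chi=\sqrt{Kn/\lambda}.$$
Since $K\lambda\le\operatorname{tr}(\Pi'\Pi)\le n$, we have $\chi\ge K$. Also $\sigma_K(\Omega)\ge\mu\lambda$. The loss is
$$\operatorname{Err}(\hat\Pi,\Pi)=\min_{\mathcal P}\max_{i\in[n]}\|e_i'(\hat\Pi-\Pi\mathcal P)\|_1,$$
where $\mathcal P$ ranges over permutation matrices.

Let $\gamma=\max\operatorname{Var}(A(i,j))/\rho$ and $\tau=\max|W(i,j)|$. Theorem 1 of [1] assumes $\gamma\rho n\ge\tau^2\log n$ and $\sigma_K(\Omega)\ge C\sqrt{\gamma\rho n\log n}$. It states that, with probability $1-o(n^{-3})$, DFSP satisfies
$$\operatorname{Err}(\hat\Pi,\Pi)=O\Big(\frac{\kappa^{1.5}(\Pi'\Pi)\sqrt{\gamma n\log n}}{\sigma_K(P)\lambda\sqrt\rho}\Big).\tag{1}$$
We use (1) only for comparison. We replace $\gamma$ and $\tau$ by a quantity that is always finite.

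**Definition 2** (Tail profile). For $y\ge1$, let
$$\varepsilon(y)=\inf\Big\{b>0:\ \max_{i<j}\mathbb E\min\Big(\frac{W(i,j)^2}{yb^2},\frac{|W(i,j)|}{b}\Big)\le1\Big\}.$$

For a single noise law, $y\varepsilon(y)$ is the function studied by Klass [19]. By his result, $\varepsilon(N)$ is comparable to the mean absolute value of an average of $N$ independent copies of the noise. Our proofs use only the following facts.

**Lemma 1.**

(a) $\varepsilon(y)$ is nonincreasing, and $\sqrt y\,\varepsilon(y)$ is nondecreasing.

(b) If $t>0$ and $t\ge y\varepsilon(y)$, then $\mathbb E\phi(W(i,j)/t)\le1/y$ for all $i<j$.

(c) If $p\in[1,2]$ and $\mathbb E|W(i,j)|^p\le\sigma^p$ for all $i<j$, then $\varepsilon(y)\le\sigma y^{1/p-1}$.

(d) For every $T>0$, $\varepsilon(y)\le2\max\{T/\sqrt y,\ \max_{i<j}\mathbb E[|W(i,j)|1_{|W(i,j)|>T}]\}$.

Proofs are collected in the appendices.

## 3 Algorithm

We begin with the ideal case, in which $\Omega$ is observed. Let $\Omega=U\Lambda U'$ be its compact eigendecomposition, and let $u_i'$ be the $i$-th row of $U$. Since $U$ and $\Pi$ have the same column space, $U=\Pi B$ for an invertible $B$.

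Take disjoint node sets $G_0,\dots,G_{q-1}$ and write $U_g=U(G_g,:)$. Let $X_g\in\mathbb R^{|G_g|\times K}$ be any test matrices such that $N_g=X_g'U_g$ is invertible. Then
$$[X_g'\Omega(G_g,G_0)X_0]^{-1}X_g'\Omega(G_g,i)=(N_g\Lambda N_0')^{-1}N_g\Lambda u_i=(N_0')^{-1}B'\pi_i=:z_i.\tag{2}$$
The vector $z_i$ is a fixed linear image of $\pi_i$, and it does not depend on $g$.

In the real case, replacing $\Omega$ by $A$ in (2) gives $q$ estimates of $z_i$. Very large weights spoil only a minority of them, so we take a median. Because (2) is exact, the test matrices need only constant accuracy.

We use the following median of $y_0,\dots,y_{q-1}\in\mathbb R^K$. Solve the semidefinite program
$$\min\Big\{\Big\|\sum_{g,h}w_{gh}(y_g-y_h)(y_g-y_h)'\Big\|:\ 0\le w_{gh}\le1,\ \sum_{g,h}w_{gh}\ge\tfrac34q^2\Big\}.\tag{3}$$
Put $p_g=(q^{-1}\sum_hw_{gh}-\frac12)_+$ and $\operatorname{Med}(y_0,\dots,y_{q-1})=\sum_gp_gy_g/\sum_gp_g$.

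Fix a sufficiently large absolute constant $C_0$, and set
$$d=\lceil C_0L\rceil,\qquad q=200d,\qquad m=\lfloor n/q\rfloor.$$
Thus $m\asymp n/L$ when $n\ge q$. Group indices are read modulo $q$.

**Algorithm 1 (BSM).** *Input:* $A$ and $K$. *Output:* $\hat\Pi$.

1. Draw disjoint sets $G_0,\dots,G_{q-1}\subset[n]$ of size $m$ uniformly at random.
2. For $s>0$, let $S_{gh}(s)$ be the projector onto the left singular vectors of $A(G_g,G_h)$ with singular value at least $s$. Put $\bar S_g(s)=d^{-1}\sum_{h=g+1}^{g+d}S_{gh}(s)$.
3. Let $\hat s_g$ be the largest $s$ with $\lambda_K(\bar S_g(s))\ge3/4$. Let $X_g$ hold $K$ leading orthonormal eigenvectors of $\bar S_g(\hat s_g)$.
4. Put $\hat M_g=X_g'A(G_g,G_0)X_0$. For all $i\in[n]$, put $\hat z_{ig}=\hat M_g^{-1}X_g'A(G_g,i)$, with $\hat z_{ig}=0$ if $\hat M_g$ is singular.
5. Among the $\hat M_g$, choose an invertible $\hat M$ such that, for more than $q/2$ indices $h$, all singular values of $\hat M_h\hat M^{-1}$ lie in $[1/5,5]$.
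6. Put $\hat y_i=\operatorname{Med}(\hat M\hat z_{i0},\dots,\hat M\hat z_{i,q-1})$.
7. Obtain $\hat\Pi$ by applying Algorithm 2 of Appendix A to $\hat y_1,\dots,\hat y_n$.

If a step cannot be carried out, every node receives the uniform membership vector.

The threshold $\hat s_g$ is one of the singular values computed in Step 2, so Step 3 is a finite search. Besides standard linear algebra, BSM solves $n$ semidefinite programs with $O(L^2)$ variables and $O(n^2)$ linear programs. Its running time is polynomial in $n$ for every $K$. Solving (3) only within a constant factor changes only the constants below.

## 4 Asymptotic Consistency

Let $C_1$ be an absolute constant that is sufficiently large in terms of $C_0$.

**Assumption 1.** $\lambda\ge C_1(K+\log n)^2$.

This assumption does not involve the edge distribution. For fixed $K$, it holds as soon as each community has $C\log^2n$ pure nodes. It also holds with a single pure node per community if the mixed memberships are sufficiently spread out. Proposition 2 shows that some condition of this kind is needed.

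**Theorem 1** (Error of BSM). *Under MMDF and Assumption 1, let*
$$\nu=\varepsilon(m)+\chi\,\varepsilon(m^2),$$
*and suppose that $\sigma_K(\Omega)\ge C_1n\nu$. Then, with probability at least $1-n^{-4}$,*
$$\operatorname{Err}(\hat\Pi,\Pi)\le C\sqrt{\frac{Kn}{\lambda_K(\Pi'\Pi)}}\ \frac{\nu}{\rho\sigma_K(P)}.$$
*If $\lambda\ge c_0n/K$, the condition on $\sigma_K(\Omega)$ can be dropped, with $C$ depending on $c_0$.*

We first specialize the theorem to moment conditions.

**Corollary 1.** *Let Assumption 1 hold.*

*(a) If the variances are finite and $\sigma_K(\Omega)\ge C\sqrt{\gamma\rho nL}$, then with probability at least $1-n^{-4}$,*
$$\operatorname{Err}(\hat\Pi,\Pi)\le\frac{C}{\sigma_K(P)}\sqrt{\frac{\gamma K(K+\log n)}{\rho\,\lambda_K(\Pi'\Pi)}}.\tag{4}$$

*(b) Suppose that $p\in(1,2]$, that $\mathbb E|W(i,j)|^p\le\sigma^p$ for all $i<j$, and that $\chi\le(n/L)^{1-1/p}$. If $\sigma_K(\Omega)\ge C\sigma n^{1/p}L^{1-1/p}$, then with probability at least $1-n^{-4}$,*
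$$\operatorname{Err}(\hat\Pi,\Pi)\le\frac{C\sigma}{\rho\sigma_K(P)}\sqrt{\frac{Kn}{\lambda_K(\Pi'\Pi)}}\Big(\frac{K+\log n}{n}\Big)^{1-1/p}.\tag{5}$$

**Remark 1** (Comparison with (1)). Let $K=O(\log n)$. The signal condition in part (a) is then that of [1], up to the constant, and the condition on $\tau$ is gone. The bound (4) is smaller than (1) by a factor of order $\kappa^{1.5}(\Pi'\Pi)\sqrt{n/(K\lambda)}\ge1$. For fixed $K$, this factor is of order $(n/\lambda)^2$.

Assumption 1 excludes only $\lambda=O(\log^2n)$. In that range, since $\lambda_1(\Pi'\Pi)\ge n/K$, the bound (1) is vacuous unless $\mu/\sqrt{\gamma\rho}\ge n^2/\operatorname{polylog}(n)$. When $K\gg\log n$, Theorem 2 shows that $K+\log n$ in (4) cannot be replaced by $\log n$.

In the setting of Corollary 1 of [1], no condition on the distribution or the signal remains.

**Corollary 2.** *Suppose that $K=O(1)$ and $\lambda\asymp n$. For all large $n$ and arbitrary integrable edge weights, with probability at least $1-n^{-4}$,*
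$$\operatorname{Err}(\hat\Pi,\Pi)=O\Big(\min\Big\{1,\frac{\varepsilon(n/\log n)}{\rho\sigma_K(P)}\Big\}\Big).\tag{6}$$
*Neither the implied constant nor the required size of $n$ depends on the edge distributions.*

### 4.1 Examples

The examples are in the setting of Corollary 2.

**Example 1** (Finite variance). The error is $O(\sigma_K(P)^{-1}\sqrt{\gamma\log n/(\rho n)})$. This covers the Normal, Bernoulli, Poisson, Uniform and signed networks of [1]. It also covers log-normal weights and Student noise with more than two degrees of freedom.

**Example 2** (Power laws). Let $A(i,j)=\Omega(i,j)Y_{ij}$, where the $Y_{ij}$ are independent copies of a Pareto variable $Y$ with mean one and index $\alpha\in(1,2)$. The variance is infinite. Integrating the tail gives $\mathbb E\phi(W(i,j)/t)\le C_\alpha(\rho/t)^\alpha$, so $\varepsilon(y)=O(\rho y^{1/\alpha-1})$. The error is $O(\sigma_K(P)^{-1}(\log n/n)^{1-1/\alpha})$.

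**Example 3** (Only a mean). In Example 2, let $Y$ have any fixed law with mean one. Lemma 1(d) with $T=\rho y^{1/4}$ gives $\varepsilon(y)=o(\rho)$ as $y\to\infty$. Hence BSM is consistent at all nodes simultaneously whenever $\sigma_K(P)$ is bounded away from zero.

**Example 4** (Missing edges). Suppose that each weight is kept independently with probability $p_0$ and is otherwise set to zero. The result is an MMDF network with scale $p_0\rho$ and variances at most $p_0\rho(\gamma+\rho)$. The error is $O(\sigma_K(P)^{-1}\sqrt{(\gamma+\rho)\log n/(p_0\rho n)})$.

## 5 Optimality

Call $\bar\varepsilon:[1,\infty)\to(0,\infty)$ an *envelope* if $\bar\varepsilon(y)$ is nonincreasing and $\sqrt y\,\bar\varepsilon(y)$ is nondecreasing. By Lemma 1(a), the profile of any nonzero centered law is an envelope. Let $\mathcal M$ be the class of MMDF networks with given $n,K,\rho$ such that
$$\sigma_K(P)\ge\beta,\qquad\lambda\ge\lambda_0,\qquad\varepsilon\le\bar\varepsilon.$$
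Put $\chi_0=\sqrt{Kn/\lambda_0}$.

**Theorem 2** (Lower bound). *Let $n\ge q$, $\beta\in(0,1]$ and $1\le\lambda_0\le n/(8K)$, and set*
$$\Delta=\min\Big\{1,\ \frac{\chi_0\bar\varepsilon(m)}{\rho\beta},\ \frac{K\bar\varepsilon(1)}{\rho\beta}\Big\}.$$
*For every envelope and every estimator,*
$$\sup_{\mathcal M}\mathbb P\big(\operatorname{Err}(\hat\Pi,\Pi)\ge c\Delta\big)\ge\tfrac12.$$
*If $\bar\varepsilon(y)=\sigma y^{1/p-1}$ with $p\in(1,2]$, this remains true on the subclass with $\mathbb E|W(i,j)|^p\le\sigma^p$. For $p=2$, it remains true for Normal weights of variance $\sigma^2$.*

For fixed $K$ and $\lambda_0\asymp n$, Theorem 2 matches (6). The minimax rate is therefore
$$\min\Big\{1,\frac{\bar\varepsilon(n/\log n)}{\rho\beta}\Big\}$$
for every envelope, and BSM attains it for all envelopes at once. In particular, consistent estimation over $\mathcal M$ is possible if and only if $\bar\varepsilon(n/\log n)=o(\rho\beta)$.

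For the $p$-th moment class with $\chi_0\le(n/L)^{1-1/p}$, the third term of $\Delta$ is at least a constant times the second. Thus (4) and (5) are minimax rates, up to absolute constants, on each of these classes where the hypotheses of Corollary 1 hold.

The next result explains why the algorithm had to change.

**Proposition 1.** *There are MMDF networks with two equal communities and variances at most one on which DFSP has error at least 1 with probability tending to one. On the same networks, BSM has error $O(n^{-1/4}\sqrt{\log n})$ with probability at least $1-n^{-4}$.*

For $K=2$, Assumption 1 is necessary up to one logarithm.

**Proposition 2.** *Let $K=2$, and let $\ell=o(\log n)$ be a positive integer. If Assumption 1 is replaced by $\lambda\ge\ell$, then no estimator satisfies Corollary 1(a).*

## 6 Conclusion

Finite means are enough for node-wise consistent membership estimation under MMDF, and a single algorithm attains the optimal rate without knowing the tails. We have not optimized the constants, which are large, and we make no claim about performance on small networks.

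Two questions remain open. With infinite variance and either strong imbalance or many communities, the term $\chi\varepsilon(m^2)$ can dominate $\nu$, and our bounds need not match there. We also have not shown that the condition on $\sigma_K(\Omega)$ is necessary for unbalanced networks.

## Appendix A Vertex hunting algorithm

For points $y_1,\dots,y_n$ that span $\mathbb R^K$, define the norm
$$\|x\|_*=\min\Big\{\|a\|_1:\ \sum_ia_iy_i=x\Big\}.$$
Distances to points and to convex hulls in this norm are values of linear programs. Steps 1 and 2 below are the robust loner method of [18], run in this norm.

**Algorithm 2.** *Input:* $y_1,\dots,y_n\in\mathbb R^K$. *Output:* $\hat\Pi$.

1. Call $i$ a candidate if the $\|\cdot\|_*$-distance from $y_i$ to $\operatorname{conv}\{y_j:\|y_j-y_i\|_*\ge0.1\}$ exceeds $0.05$. The distance to the empty set is infinite.
2. Greedily choose a maximal set $j_1,\dots,j_K$ of candidates whose pairwise $\|\cdot\|_*$-distances are at least 1.
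3. For each $k$, let $i_k$ maximize $e_k'[y_{j_1},\dots,y_{j_K}]^{-1}y_i$ over $i\in[n]$.
4. Put $x_i=([y_{i_1},\dots,y_{i_K}]^{-1}y_i)_+$ and $\hat\pi_i=x_i/\|x_i\|_1$.

**Lemma 2.** *If $\max_i\|Q^{-1}y_i-\pi_i\|_1\le\delta\le1/500$ for some invertible $Q$, then all steps are well defined and $\operatorname{Err}(\hat\Pi,\Pi)\le20\delta$.*

*Proof.* The algorithm is invariant under invertible linear maps, so take $Q=I$. Every $y_i$ has $\|y_i\|_1\le1+\delta$. The points of $K$ pure nodes, one per community, form a matrix within $\delta$ of $I$ in $\|\cdot\|_{1\to1}$. Hence
$$\|x\|_1/(1+\delta)\le\|x\|_*\le\|x\|_1/(1-\delta).$$
It follows that the $\|\cdot\|_*$-distance between two convex combinations of the $y_i$ differs from the $\ell_1$ distance between the same combinations of the $\pi_i$ by at most $4\delta/(1-\delta)<0.01$.

Suppose that $\pi_i=e_k$. Every $j$ in the set of Step 1 has $\|\pi_j-e_k\|_1\ge0.09$. The map $\pi\mapsto\|\pi-e_k\|_1=2(1-\pi(k))$ is affine on the simplex, so the convex hull is at distance at least $0.08$ from $y_i$. Thus $i$ is a candidate.

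Suppose instead that $\pi_i$ is at $\ell_1$ distance at least $0.11$ from every vertex. Then the set of Step 1 contains all pure nodes, and its hull is within $0.01$ of $y_i$. Thus $i$ is not a candidate.

Candidates near the same vertex are therefore within $0.23$ of each other, and candidates near different vertices are more than 1 apart. Step 2 selects exactly one per vertex. After relabeling, $V=[y_{j_1},\dots,y_{j_K}]$ satisfies $\|V-I\|_{1\to1}\le1/8$, so $\|V^{-1}-I\|_{1\to1}\le1/7$.

Let $f_k(x)=e_k'V^{-1}x$. Then $|f_k(x)|\le\frac87\|x\|_1$, and $f_k(e_k)-f_k(e_l)\ge\frac57$ for $l\ne k$. Comparing $i_k$ with a pure node of community $k$ gives
$$\tfrac57(1-\pi_{i_k}(k))\le f_k(e_k)-f_k(\pi_{i_k})\le\tfrac{16}7\delta.$$
So $\tilde V=[y_{i_1},\dots,y_{i_K}]$ satisfies $\|\tilde V-I\|_{1\to1}\le8\delta$, and
$$\|\tilde V^{-1}y_i-\pi_i\|_1\le\frac{\|y_i-\tilde V\pi_i\|_1}{1-8\delta}\le\frac{9\delta}{1-8\delta}\le10\delta.$$
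Taking positive parts does not increase this error, and normalizing at most doubles it. ∎

## Appendix B Proofs under MMDF

We use three standard inequalities.

**(T1) Matrix Chernoff** ([21, Theorem 1.1], [22, Theorem 2.2]). Let $Z$ be a sum of positive semidefinite $K\times K$ matrices of norm at most $R$. The summands are independent, or are sampled uniformly without replacement from a finite family. If $a$ and $b$ are the smallest and largest eigenvalues of $\mathbb EZ$, then
$$\mathbb P(\lambda_K(Z)\le a/2)\le Ke^{-a/(8R)},\qquad\mathbb P(\lambda_1(Z)\ge2b)\le Ke^{-b/(3R)}.$$

**(T2) Matrix Hoeffding** [21, Theorem 1.3]. The average of $d$ independent, centered, symmetric $m\times m$ matrices of norm at most 1 has norm above $x$ with probability at most $2me^{-dx^2/8}$.

**(T3) Half-spaces.** Let $Y_g$ be at most $q$ independent random vectors in $\mathbb R^K$. With probability at least $1-n^{-6}$, every half-space $\mathcal H$ satisfies
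$$\#\{g:Y_g\in\mathcal H\}\le\sum_g\mathbb P(Y_g\in\mathcal H)+C\sqrt{qL}.$$
This is the VC bound [23, Theorem 8.3.23] combined with the bounded differences inequality. Its proof, by symmetrization and chaining, does not need identical distributions.

### B.1 Proof of Lemma 1

The integrand in Definition 2 is nonincreasing in $y$. After the substitution $b=f/\sqrt y$, it is nondecreasing in $y$ for fixed $f$. This proves (a).

For $b=t/y$, the integrand equals $y\phi(W(i,j)/t)$. This proves (b), using monotone convergence when $t=y\varepsilon(y)$.

The inequality $\min(u,v)\le u^{p-1}v^{2-p}$ bounds the integrand by $|W(i,j)|^p/(b^py^{p-1})$, which proves (c). The integrand is also at most $T^2/(yb^2)+|W(i,j)|1_{|W(i,j)|>T}/b$, which proves (d). ∎

### B.2 Proof of Theorem 1

We assume $\sigma_K(\Omega)\ge C_1n\nu$ until the last paragraph. We take $C_0\ge3584$ and $C_1\ge\max(10^{12},10^6C_0)$. Assumption 1 then gives $n\ge\lambda\ge q$ and
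$$\lambda m/n\ge\lambda/(2q)\ge1000L.\tag{7}$$
From $U=\Pi B$ we get $BB'=(\Pi'\Pi)^{-1}$ and $U\Lambda B'=\rho\Pi P$. Therefore
$$\|u_i\|^2\le1/\lambda,\qquad\sigma_K(\Lambda B')\ge\mu\sqrt\lambda.\tag{8}$$

**Lemma 3** (Weighted sums). *Let $W_e$ be the noise on at most $N$ distinct edges, and let $a_e$ be fixed vectors in a Euclidean space. Then*
$$\mathbb E\Big\|\sum_ea_eW_e\Big\|\le3\sqrt N\,\varepsilon(N)\Big(\sum_e\|a_e\|^2\Big)^{1/2}.$$

*Proof.* Take $t>N\varepsilon(N)$. By Lemma 1(b), $\mathbb E[W_e^21_{|W_e|\le t}]\le t^2/N$ and $\mathbb E[|W_e|1_{|W_e|>t}]\le t/N$. Split $W_e$ at level $t$ and center both parts. By independence, the bounded parts contribute at most $tN^{-1/2}(\sum\|a_e\|^2)^{1/2}$. The other parts contribute at most $2tN^{-1}\sum\|a_e\|$. Apply Cauchy–Schwarz and let $t\downarrow N\varepsilon(N)$. ∎

**Lemma 4** (Test matrices). *With probability at least $1-2n^{-5}$, every $X_g$ is defined, and all singular values of every $N_g=X_g'U_g$ lie in $[\frac12\sqrt{m/n},\sqrt{2m/n}]$.*

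*Proof.* By (T1), (7) and (8), with probability at least $1-n^{-5}$,
$$\frac m{2n}I\preceq U_g'U_g\preceq\frac{2m}nI\quad\text{for all }g.\tag{9}$$
Fix groups that satisfy (9), and let $S_g$ be the projector onto the column space of $U_g$. Set
$$\eta=10^{-4},\qquad\sigma_*=\frac mn\sigma_K(\Omega),\qquad s=\eta\sigma_*,\qquad T=\eta^2\sigma_*.$$
Fix $h\ne g$, and write $Z=W(G_g,G_h)$, $Y=A(G_g,G_h)=U_g\Lambda U_h'+Z$ and $S=S_{gh}(s)$. We first show that $\|\mathbb ES-S_g\|\le1/8$.

*Step 1: clean rows.* The signal condition gives $\eta T\ge m\varepsilon(m)$. Since $\phi(\eta x)\le\eta\phi(x)$, Lemma 1(b) shows that every entry $\xi$ of $Z$ has $\mathbb E\phi(\xi/T)\le\eta/m$. Together with $\mathbb E\xi=0$, this yields
$$\mathbb P(|\xi|>T)\le\frac\eta m,\qquad\big|\mathbb E[\xi\mid|\xi|\le T]\big|\le\frac{2\eta T}m,\qquad\mathbb E[\xi^2\mid|\xi|\le T]\le\frac{2\eta T^2}m.$$
Call a row of $Z$ clean if all its entries have absolute value at most $T$. Rows are clean independently, each with probability at least $1-\eta$. Given the set $\mathcal C$ of clean rows, the entries of those rows are independent and have the conditional laws above. So for any $x$ that is determined by $\mathcal C$ and supported on $\mathcal C$,
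$$\mathbb E[\|Z'x\|^2\mid\mathcal C]\le m\Big(\frac{2\eta T^2}m\|x\|^2+\frac{4\eta^2T^2}{m^2}\|x\|_1^2\Big)\le T^2\|x\|^2.\tag{10}$$
Let $V$ be $U_g$ with the rows outside $\mathcal C$ set to zero. By (T1) and (7)–(9),
$$V'V\succeq\frac m{8n}I\tag{11}$$
except with probability $Ke^{-\lambda m/(32n)}\le\eta$. The same statements hold for clean columns, with $U_h$ in place of $U_g$.

*Step 2: directions orthogonal to the signal.* Let $a$ be a unit vector with $U_g'a=0$. Write $a=a_1+a_2$, where $a_1$ is the restriction of $a$ to $\mathcal C$. Then $\mathbb E\|a_2\|\le\sqrt\eta$. On the event (11), put
$$x=a_1-V(V'V)^{-1}V'a_1.$$
This vector is supported on $\mathcal C$ and has norm at most 1. It satisfies $U_g'x=0$, so $Y'x=Z'x$. Since $V'a_1=-U_g'a_2$, (9) and (11) give $\|a-x\|\le5\|a_2\|$. By the definition of $S$, $\|Sx\|\le\|Y'x\|/s$. Using (10) on the event (11), and $\|Sa\|\le1$ off it, we obtain
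$$\mathbb E\|Sa\|\le5\sqrt\eta+T/s+\eta=5\sqrt\eta+2\eta.$$

*Step 3: signal directions.* Let $b=U_gv$ be a unit vector, so that $\|v\|\le\sqrt{2n/m}$. Let $\tilde V$ be $U_h$ with zeros in the rows that correspond to unclean columns of $Z$. On the column version of (11), put
$$x=\tilde V(\tilde V'\tilde V)^{-1}\Lambda^{-1}v.$$
This vector is supported on the clean columns. It satisfies $\|x\|\le4/\sigma_*$ and $b=Yx-Zx$. Since $\|(I-S)Y\|\le s$, the column version of (10) gives
$$\mathbb E\|(I-S)b\|\le4(s+T)/\sigma_*+\eta\le9\eta.$$
Splitting an arbitrary unit vector into its two components, we conclude that $\|\mathbb ES-S_g\|\le5\sqrt\eta+11\eta\le1/8$.

*Step 4: averaging and the choice of threshold.* For fixed $g$, the $d$ projectors in $\bar S_g(s)$ are independent. By (T2),
$$\|\bar S_g(s)-S_g\|\le1/4\quad\text{for all }g,$$
except with probability $2qme^{-d/512}\le n^{-5}$. On this event $\lambda_K(\bar S_g(s))\ge3/4$, so $\hat s_g$ exists and $\hat s_g\ge s$. The projectors decrease as the threshold grows. Hence
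$$\bar S_g(\hat s_g)\preceq\bar S_g(s)\preceq S_g+I/4.$$
It follows that $X_g'S_gX_g\succeq I/2$. By (9),
$$N_gN_g'\succeq\frac m{2n}X_g'S_gX_g\succeq\frac m{4n}I,\qquad\|N_g\|\le\|U_g\|\le\sqrt{2m/n}.\qquad∎$$

Say that two group indices are *far* if their cyclic distance exceeds $d$. The matrices $X_g$ depend only on edges between groups that are not far. From now on, condition on the groups and on those edges, and assume the conclusion of Lemma 4. All other edges remain independent with their original laws.

With $z_i=(N_0')^{-1}u_i$ as in (2), define
$$H=\Lambda N_0',\qquad E_g=X_g'W(G_g,G_0)X_0,\qquad D_g=N_g^{-1}E_gH^{-1}.$$
Then $\hat M_g=N_g(I+D_g)H$. By Lemma 4 and (8),
$$\|N_g^{-1}\|\le2\sqrt{\frac nm},\qquad\|H^{-1}\|\le\frac2{\sigma_K(\Omega)}\sqrt{\frac nm},\qquad\|z_i\|\le2\sqrt{\frac n{m\lambda}}.\tag{12}$$
If $g$ is far from 0, Lemma 3 in the Frobenius norm gives $\mathbb E\|E_g\|\le3mK\varepsilon(m^2)$. Since $K\le\chi$,
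$$\mathbb E\|D_g\|\le\frac{12nK\varepsilon(m^2)}{\sigma_K(\Omega)}\le\frac{12}{C_1},\qquad\text{so}\qquad\mathbb P(\|D_g\|>1/4)\le\frac1{400}.\tag{13}$$

**Lemma 5** (Block estimates). *Let $r=6400\sqrt n\,\nu$. With conditional probability at least $1-n^{-5}$, for every node $i$ and every unit vector $a$,*
$$\#\{g:\ |a'H(\hat z_{ig}-z_i)|>r\}\le q/16.$$

*Proof.* Fix $i$. Call $g$ valid if it is far from 0 and from the group containing $i$, when there is one. At most $4d+2\le q/32$ indices are not valid. For valid $g$, the vector $Y_g=H(\hat z_{ig}-z_i)$ depends only on the edges between $G_g$ and $G_0\cup\{i\}$. These edges have not been conditioned on, and they form disjoint sets for different valid $g$. So these $Y_g$ are independent.

Fix a valid $g$ and a unit vector $a$. Put
$$\xi=N_g^{-1}X_g'W(G_g,i),\qquad\zeta=N_g^{-1}E_gz_i.$$
We have $X_g'A(G_g,i)=N_g(Hz_i+\xi)$. Hence, when $\|D_g\|\le1/4$,
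$$Y_g=(I+D_g)^{-1}(\xi-\zeta).\tag{14}$$
By Lemma 3 and (12), for every fixed $b$,
$$\mathbb E|b'\xi|\le6\sqrt n\,\varepsilon(m)\|b\|,\qquad\mathbb E\|\zeta\|\le2\sqrt{\tfrac nm}\cdot3m\sqrt K\|z_i\|\varepsilon(m^2)\le12\sqrt n\,\chi\varepsilon(m^2).\tag{15}$$

If $i\in G_0$, then $\xi$ and $D_g$ are dependent. To handle this, define $D^-$ as $D_g$ with the column $W(G_g,i)$ replaced by zero, and let $D^-=D_g$ if $i\notin G_0$. In both cases $D^-$ is independent of $\xi$ and satisfies (13). Moreover, $D_g=D^-+\xi w'$ for a fixed vector $w$.

Suppose that $\|D_g\|\le1/4$ and $\|D^-\|\le1/4$. Then $\|\xi\|\|w\|\le1/2$. The vector $v=(I+D_g)^{-1}\xi$ satisfies $|w'v|\le2/3$ and $(I+D^-)v=(1-w'v)\xi$. So (14) gives
$$|a'Y_g|\le\tfrac53|a'(I+D^-)^{-1}\xi|+\tfrac43\|\zeta\|.$$
By (15) and Markov's inequality, applied given $D^-$ for the first event, each of the events
$$\{\|D^-\|\le\tfrac14,\ |a'(I+D^-)^{-1}\xi|>3200\sqrt n\,\varepsilon(m)\},\qquad\{\|\zeta\|>4800\sqrt n\,\chi\varepsilon(m^2)\}$$
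has probability at most $1/400$. Adding the two probabilities from (13) gives $\mathbb P(|a'Y_g|>r)\le1/100$.

Apply (T3) to the half-spaces $\{y:\pm a'y>r\}$. With probability at least $1-n^{-6}$, for all $a$ at once, at most $q/100+2C\sqrt{qL}$ valid indices have $|a'Y_g|>r$. This is at most $q/32$ when $C_0$ is large. Add the indices that are not valid, and take a union bound over $i$. ∎

**Lemma 6** (Median). *Let $y\in\mathbb R^K$. Suppose that, for every unit vector $a$, at most $q/16$ indices satisfy $|a'(y_g-y)|>r$. Then $\|\operatorname{Med}(y_0,\dots,y_{q-1})-y\|\le33r$.*

*Proof.* We may assume that $y=0$ and $r>0$. Let $\Sigma\succeq0$ have trace one, and let $Z\sim N(0,\Sigma)$. If $y_g'\Sigma y_g>64r^2$, then $\mathbb P(|Z'y_g|\le2r)\le1/4$. Also $\mathbb P(\|Z\|>2)\le1/4$. So $|Z'y_g|>r\|Z\|$ with probability at least $1/2$. Taking expectations in the hypothesis shows that at most $q/8$ indices have $y_g'\Sigma y_g>64r^2$.

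Give weight one to all pairs of the remaining indices, and zero to the other pairs. This is feasible in (3), because $(7/8)^2>3/4$. It gives
$$\sum_{g,h}w_{gh}(y_g-y_h)'\Sigma(y_g-y_h)\le256q^2r^2.$$
The left side is bilinear in $(w,\Sigma)$, and both variables range over compact convex sets. By the minimax theorem, the value of (3) is at most $256q^2r^2$.

Now let $w$ be optimal. Fix a unit vector $a$, and put $J=\{h:|a'y_h|\le r\}$. Since $|J|\ge q/2$, we have $\sum_{h\in J}w_{gh}\ge qp_g$. Therefore
$$q\sum_gp_g(|a'y_g|-r)_+^2\le\sum_g\sum_{h\in J}w_{gh}(a'y_g-a'y_h)^2\le256q^2r^2.$$
Feasibility gives $\sum_gp_g\ge q/4$. By Cauchy–Schwarz, the weighted mean of $(|a'y_g|-r)_+$ is at most $32r$. Hence $|a'\operatorname{Med}(y_0,\dots,y_{q-1})|\le33r$. ∎

*Completion of the proof.* Call $g$ regular if it is far from 0 and $\|D_g\|\le1/4$. At least $0.98q$ indices are far from 0, and their matrices $D_g$ are independent. By (13) and Hoeffding's inequality, more than $q/2$ indices are regular with probability at least $1-n^{-5}$.

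For regular $g$, the singular values of $\hat M_gH^{-1}=N_g(I+D_g)$ lie in $\sqrt{m/n}\,[3/8,15/8]$. So every regular index is an admissible choice in Step 5. Conversely, for any admissible $\hat M$, the majority in Step 5 contains a regular index $h$. Thus
$$R:=\hat MH^{-1}=(\hat M_h\hat M^{-1})^{-1}\hat M_hH^{-1}\quad\text{satisfies}\quad\kappa(R)\le125.$$

By Lemma 5, the points $\hat M\hat z_{ig}$ satisfy the hypothesis of Lemma 6 with center $\hat Mz_i$ and radius $r\|R\|$. This center equals $Q\pi_i$, where $Q=R\Lambda B'$. By (8), for all $i$,
$$\|Q^{-1}\hat y_i-\pi_i\|_1\le\frac{33\sqrt K\,\kappa(R)\,r}{\mu\sqrt\lambda}\le\frac{C\chi\nu}\mu=:\delta.$$
If $\delta\le1/500$, Lemma 2 gives $\operatorname{Err}\le20\delta$. Otherwise $\operatorname{Err}\le2\le1000\delta$. The total failure probability is at most $4n^{-5}\le n^{-4}$.

Finally, suppose that $\lambda\ge c_0n/K$ and that the signal condition fails. Then $\mu\lambda\le\sigma_K(\Omega)<C_1n\nu$, so $\chi\nu/\mu>\sqrt{c_0}/C_1$. The claimed bound follows from $\operatorname{Err}\le2$. ∎

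### B.3 Proofs of Corollaries 1 and 2

In Corollary 1(b), Lemma 1(c) and $m\asymp n/L$ give
$$\nu\le\sigma m^{1/p-1}(1+\chi m^{1/p-1})\le C\sigma(L/n)^{1-1/p},$$
and Theorem 1 applies. Part (a) is the case $p=2$ and $\sigma^2=\gamma\rho$. There the condition on $\chi$ reads $\lambda\ge KL$, which follows from Assumption 1.

In Corollary 2, Assumption 1 holds for large $n$, $\chi=O(1)$ and $m\asymp n/\log n$. Lemma 1(a) gives $\nu=O(\varepsilon(n/\log n))$. Apply the last statement of Theorem 1. ∎

### B.4 Proof of Theorem 2

We perturb memberships around the center of the simplex, as in [5, 6], and hide the perturbation in rare large weights, as in [20].

*Memberships.* Take $P=\beta I+(1-\beta)\mathbf1\mathbf1'$. Let $\ell=\lfloor n/(4K)\rfloor\ge n/(8K)$ and $\alpha=\sqrt{\lambda_0/\ell}$. Then $\alpha\le1$ and $\alpha\le\sqrt8K/\chi_0$. The base model has

- one pure node for each community;
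- for each $k$, $\ell$ reference nodes with membership $(1-\alpha)\mathbf1/K+\alpha e_k$;
- central nodes with membership $\mathbf1/K$ in all remaining positions, of which there are at least $n/2$.

The reference nodes alone give $\lambda\ge\ell\alpha^2=\lambda_0$. Every edge at a central node has mean $\theta=\rho(1-\beta)+\rho\beta/K$.

Let $k_0=\lfloor K/2\rfloor\ge K/3$. By the Gilbert–Varshamov bound, there are at least $e^{k_0/8}$ vectors $\omega\in\{\pm1\}^{k_0}$ at pairwise Hamming distance at least $k_0/4$. An alternative $(i,\omega)$ adds $(c_1\Delta/K)(\omega,-\omega)$ to the membership of one central node $i$, with a zero appended if $K$ is odd. Here $c_1\le1/24$ is a small constant.

The number $M$ of alternatives satisfies $M\ge8$ and $\log M\ge L/24$. A nontrivial relabeling has error 2 at a pure node. Hence distinct alternatives are at least $c_1\Delta/3$ apart in the pseudometric $\operatorname{Err}$.

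Put $b_N=\bar\varepsilon(N)/8$ for $N\in\{1,m\}$. An alternative changes only the means of the edges from $i$ to reference nodes and to pure nodes. These changes are at most $24c_1b_m$ and $8c_1b_1$, respectively.

*Edge laws.* For $|x|\le b_N$, let $V_N(x)$ equal $\pm Nb_N$ with probabilities $(1\pm x/b_N)/(2N)$, and zero otherwise. It has mean $x$, first absolute moment $b_N$ and second moment $Nb_N^2$. Give an edge with mean $\theta+x$ the law of
$$\begin{cases}\theta+V_m(x)+V_1(0),&|x|\le b_m,\\ \theta+V_m(0)+V_1(x),&b_m<|x|\le b_1,\\ \theta+x,&|x|>b_1,\end{cases}$$
where the summands are independent.

To check that $\varepsilon\le\bar\varepsilon$, fix $y$. Put $b=\bar\varepsilon(y)$ and $\psi(v)=\min(v^2/(yb^2),|v|/b)$. Then
$$\mathbb E\psi\big(2(V_N(x)-x)\big)\le\min\Big\{\frac{4Nb_N^2}{yb^2},\frac{4b_N}b\Big\}\le\frac12.$$
The last step uses the first term when $y\ge N$ and the second when $y\le N$. Since $\psi(v+v')\le\psi(2v)+\psi(2v')$, all the models belong to $\mathcal M$. If $\bar\varepsilon(y)=\sigma y^{1/p-1}$, each $V_N(x)$ has $L^p$ norm $\sigma/8$, so the noise has $L^p$ norm at most $\sigma/2$.

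*Information.* The chi-square divergence of $V_N(x)$ from $V_N(0)$ is $x^2/(Nb_N^2)$, and it dominates the Kullback–Leibler divergence. Also $mb_m^2\ge b_1^2$. By independence and data processing, the divergence of each alternative from the base model is at most
$$(24c_1)^2n/m+(8c_1)^2K\le Cc_1^2L.$$
For $p=2$ and Normal weights, each edge contributes $x^2/(2\sigma^2)$, and the same bound holds.

Choose $c_1$ so that this bound is at most $L/144$. By Fano's inequality, every test among the alternatives has maximal error probability at least
$$1-\frac{L/144+\log2}{\log M}\ge\frac12.$$
The theorem follows with $c=c_1/6$. ∎

### B.5 Proof of Proposition 1

Let $n$ be even, and take two communities of $n/2$ pure nodes. Weights within a community equal $\rho=n^{-1/4}$. A weight between the communities equals $T=n^{7/8}$ with probability $n^{-7/4}$, and zero otherwise. The variances are at most one, and $\sigma_2(P)=1-n^{-5/8}$. Corollary 1(a) gives the claim for BSM.

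The expected number of edges of weight $T$ is $n^{1/4}/4$. The probability that two of them share a node is at most $n^3n^{-7/2}$. So, with probability tending to one, they form a matching of size $k$ with $3\le k<n/2$. Extend it to a pairing of the two communities. After reordering,
$$A=\begin{pmatrix}F&TD\\TD&F\end{pmatrix},\qquad F=\rho(\mathbf1\mathbf1'-I),$$
where $D$ is diagonal with $k$ ones and zeros elsewhere.

The matrix $A$ acts as $F+TD$ on vectors $(v,v)$, and as $F-TD$ on vectors $(v,-v)$. We have $F-TD\preceq(\rho n/2)I\prec TI$ and
$$F-TD+(T+\rho)I=\rho\mathbf1\mathbf1'+T(I-D)\succeq0.$$
The kernel of the last matrix has dimension $k-1\ge2$, and its vectors are supported on the matching.

Therefore the two eigenvalues of $A$ that are largest in magnitude have magnitude at least $T+\rho$. In any eigenvector for such an eigenvalue, the component of the form $(v,-v)$ vanishes off the matching. Two paired nodes off the matching thus have identical rows in the leading eigenvector matrix. DFSP gives them the same membership, although their true memberships are at distance 2. ∎

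### B.6 Proof of Proposition 2

Let $P=I$. Take $\ell$ pure nodes in each community, and give all other nodes membership $(1/2,1/2)$. Put $x=\sqrt{n^{1/\ell}-1}$. In a second model, change one mixed membership to $(1/2+x/\rho,1/2-x/\rho)$. Choose $\rho>2x$ so large that both models satisfy the signal condition with variance bound one.

Let an edge with mean $\rho/2\pm x$ equal $\rho/2$ with probability $1/(1+x^2)$, and $\rho/2\pm(x+1/x)$ otherwise. This law has variance one. Let all other edges be deterministic.

The first network is deterministic, and the second coincides with it with probability $(1+x^2)^{-2\ell}=n^{-2}$. So every estimator has error at least $x/\rho$ with probability at least $n^{-2}/2$ in one of the two models. The bound (4) is $O(\sqrt{\log n/\ell}/\rho)$. This is $o(x/\rho)$, because $\log n/\ell\to\infty$. ∎
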